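# Schrödinger bridges over networks with arbitrary convex information on the marginals: the sharp rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the most likely flow over a network when its distribution is partially known at several times. The information at each time may be any closed convex constraint or penalty: values on a subset of the nodes, moments, capacities or confidence regions. For positive prior transition matrices, we show that the associated Schrödinger system has an essentially unique solution, and that every sweep of a Sinkhorn-type iteration multiplies the duality gap by at most $\tau^2$. Here $\tau$ is the largest Birkhoff coefficient of those matrices. The factor depends neither on the information nor on the number of observation times, and it is best possible for every prior. Hilbert's metric fails in this generality, and the proof rests instead on a reverse hypercontractive inequality.

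## I. Introduction

The Schrödinger bridge between two fully known marginals is well understood when the prior transition matrix is positive. The Fortet–IPF–Sinkhorn iteration contracts Hilbert's metric, at a speed set by Birkhoff's coefficient $\tau$ of that matrix, whatever the marginals are [1, 13, 14]. Traffic data, however, rarely determine a marginal. Pathan and Pavon [19] treat initial and final marginals known only on subsets of the nodes. Their main theorem asserts existence and uniqueness for the resulting Schrödinger system, by a Hilbert metric argument. For prescribed means they propose a second iteration, whose convergence they leave open. Does Birkhoff's rate survive when the information is of an arbitrary convex kind and arrives at many times?

Scaling algorithms for convex constraints and penalties go back to [10, 5], and explicit linear rates for Kullback–Leibler penalties are given in [5, 22]. Two papers are closest to our question. Ringh, Haasler, Chen and Karlsson [21] allow convex functions of many marginals. They prove convergence under mild conditions, and R-linear convergence under stricter ones. Eckstein and Lakhal [11], extending Carlier [3], obtain an explicit factor for linear constraints. It depends on a bound for the iterates and on the angles between the constraint spaces, and it tends to one as the number of constraint sets grows. More recently, Peyré [20] obtained an $O(1/k)$ rate for two affine constraint sets, given bounds on the iterates, and [12] proved exponential convergence when only one component of the final state is observed. The partial observation problems of [15, 16] put no prior on the initial marginal and differ from ours.

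We answer the question affirmatively. If the $m$ transition matrices between observation times have projective diameters $\Delta_1,\dots,\Delta_m$, then after $k$ sweeps, from any starting point,
$$
\mathbb D(Q^*\|Q^k)\le \tau^{2(k-1)}\sum_{j=1}^m\Delta_j,\qquad \tau=\max_j\tanh(\Delta_j/4).
$$
The information does not enter this bound. We require no smoothness, separability or constraint qualification. The algorithm is a normalized dual block coordinate ascent of a known type, and our contribution is its analysis.

Section II fixes notation. Section III contains the main result, Theorem 1. Section IV shows by an example that its factor is optimal. Sections V and VI return to the two problems of [19]. Appendix A treats continuous state spaces.

## II. Background

Let $\mathcal X$ be a finite set of nodes and $P$ a prior distribution on paths in $\mathcal X^{N+1}$. Fix observation times $0=t_0<\dots<t_m=N$, and put $Y_j=X(t_j)$ and $Y=(Y_0,\dots,Y_m)$. For a path distribution $R$, we write $R_j$ for the law of $Y_j$. We assume throughout:

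**(A)** Under $P$, the sequence $Y$ is a Markov chain with positive initial law $p_0$ and positive transition matrices $K_j=p(t_{j-1},\cdot\,;t_j,\cdot)$.

For $m=1$ this is the positivity assumption of [19]. For a Markov prior charging all edges of a strongly connected aperiodic graph, the $K_j$ are positive once the observation times are far enough apart.

Products and quotients of vectors are taken entrywise, and $\langle q,u\rangle=\sum_xq(x)u(x)$. The relative entropy is $\mathbb D(q\|r)=\langle q,\log(q/r)\rangle$, also when $r$ is not normalized. We use its chain rule and convexity, Pinsker's inequality $\mathbb D(\nu\|\mu)\ge2\|\nu-\mu\|_{TV}^2$, and Gibbs' inequality
$$
\langle\nu,u\rangle-\log\langle\mu,e^u\rangle\le\mathbb D(\nu\|\mu).\tag{1}
$$
We also use Sinkhorn's theorem [23]: the rows and columns of a positive matrix can be multiplied by positive numbers so that its marginals become any two given positive probability vectors.

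Hilbert's metric on positive vectors is $d_H(r,r')=\log\max(r/r')-\log\min(r/r')$. The *projective diameter* of a positive matrix is
$$
\Delta(K)=\max_{x,x',y,y'}\log\frac{K(x,y)K(x',y')}{K(x,y')K(x',y)} .
$$
It is unchanged by transposition and by scaling rows or columns, and it does not increase on passing to a submatrix. Birkhoff's coefficient is $\tanh(\Delta(K)/4)$. We set
$$
\Delta_j=\Delta(K_j),\qquad \tau=\max_j\tanh(\Delta_j/4)<1 .
$$

## III. Convex information on the marginals

The information at time $t_j$ is a convex, lower semicontinuous function $F_j$ from the distributions on $\mathcal X$ to $(-\infty,+\infty]$, not identically $+\infty$. A hard constraint corresponds to $F_j=0$ on a closed convex set and $F_j=+\infty$ outside it.

**Problem 1.** Minimize $J(R)=\mathbb D(R\|P)+\sum_{j=0}^mF_j(R_j)$ over path distributions $R$.

### A. Half-bridges with convex information

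We start with a version of Csiszár's inequality [7].

**Lemma 1.** *Let $r$ be a measure on a finite set, and let $F$ be convex and lower semicontinuous on the simplex. If $I=\mathbb D(\cdot\|r)+F$ is somewhere finite, it has a unique minimizer $q$, and $I(q')\ge I(q)+\mathbb D(q'\|q)$ for all $q'$.*

**Proof.** A minimizer $q$ exists by compactness. Let $I(q')<\infty$ and $q_s=(1-s)q+sq'$. The identity
$$
(1-s)\mathbb D(q\|r)+s\mathbb D(q'\|r)=\mathbb D(q_s\|r)+(1-s)\mathbb D(q\|q_s)+s\mathbb D(q'\|q_s)\tag{2}
$$
and convexity of $F$ give $(1-s)I(q)+sI(q')\ge I(q)+s\mathbb D(q'\|q_s)$. Subtract $I(q)$, divide by $s$ and let $s\downarrow0$. The resulting inequality also gives uniqueness. **Q.E.D.**

Let $S_j$ be the set of nodes charged by at least one $q$ with $F_j(q)<\infty$. For a positive vector $r$, define the *half-bridge* and its multiplier by
$$
\mathcal H_j(r)=\operatorname*{argmin}_q\{\mathbb D(q\|r)+F_j(q)\},\qquad \mathcal D_j(r)=\mathcal H_j(r)/r .
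$$
By Lemma 1, the support of $\mathcal H_j(r)$ is exactly $S_j$. Also $\mathcal H_j(cr)=\mathcal H_j(r)$ for $c>0$. For a vector $\psi_j$ that is positive on $S_j$, put
$$
\ell_j(\psi_j)=\min\{F_j(q)+\langle q,\log\psi_j\rangle : F_j(q)<\infty\}.
$$
Since $\mathbb D(q'\|r)-\mathbb D(q'\|q)=\langle q',\log(q/r)\rangle$, Lemma 1 says that
$$
q=\mathcal H_j(r),\quad \psi_j=\mathcal D_j(r)\quad\Longrightarrow\quad \ell_j(\psi_j)=F_j(q)+\langle q,\log\psi_j\rangle.\tag{3}
$$

### B. The full bridge with convex information

Make the $Y_j$ independent, with laws at which the $F_j$ are finite, and fill in the path according to $P(\cdot\,|Y)$. This gives a finite value of $J$. By Lemma 1 on path space, Problem 1 has a unique solution $Q^*$, and $Q^*(Y=y)>0$ for every $y\in S_0\times\dots\times S_m$.

A *scaling* is a family $\psi=(\psi_0,\dots,\psi_m)$ with $\psi_j$ positive on $S_j$ and zero elsewhere. It defines the path measure
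$$
Q_\psi(x)=P(x)\prod_{j=0}^m\psi_j(x_{t_j}).
$$
The marginal of $Q_\psi$ at time $t_j$ is $\hat\varphi_j\psi_j\varphi_j$, where the positive vectors $\hat\varphi_j,\varphi_j$ are given by
$$
\begin{aligned}
\hat\varphi_0&=p_0, &\hat\varphi_j(y)&=\sum_x\hat\varphi_{j-1}(x)\psi_{j-1}(x)K_j(x,y),\\
\varphi_m&=1, &\varphi_{j-1}(x)&=\sum_yK_j(x,y)\psi_j(y)\varphi_j(y).
\end{aligned}\tag{4}
$$
Neither $\hat\varphi_j$ nor $\varphi_j$ involves $\psi_j$. The *Schrödinger system* consists of (4) and
$$
\psi_j=\mathcal D_j(\hat\varphi_j\varphi_j),\qquad j=0,\dots,m.\tag{5}
$$

Whenever all the $F_j(R_j)$ are finite, we have
$$
J(R)=\mathbb D(R\|Q_\psi)+\sum_j\big[F_j(R_j)+\langle R_j,\log\psi_j\rangle\big].\tag{6}
$$
If $Q_\psi$ has mass one, the choice $R=Q^*$ shows that the *duality gap* satisfies
$$
G(\psi):=J(Q^*)-\sum_j\ell_j(\psi_j)\ \ge\ \mathbb D(Q^*\|Q_\psi)\ \ge\ 0.\tag{7}
$$

### C. Two inequalities for positive matrices

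In this subsection $W$ is a positive stochastic matrix, possibly rectangular, with rows $W_x$ and with $\Delta(W)\le\Delta$.

The first inequality is of reverse hypercontractive type. For a symmetric $2\times2$ matrix and uniform $\mu$, it is a case of Borell's inequality [2]. Versions for general kernels, with a constant based on minorization, appear in [17]. We need a constant that survives the scaling of rows and columns. The reduction to two points in the proof is modeled on [18].

**Lemma 2.** *Let $\theta=1-\tanh^2(\Delta/4)$. For every distribution $\mu$ and every real function $u$,*
$$
\Gamma(\mu,u):=\sum_y(\mu W)(y)\log\frac{((\mu e^u)W)(y)}{(\mu W)(y)}\ \ge\ \frac1\theta\log\langle\mu,e^{\theta u}\rangle .\tag{8}
$$

**Proof.** Fix $u$. The function $(a,b)\mapsto a\log(b/a)$ is jointly concave, so $\Gamma$ is concave in $\mu$. On the polytope of distributions with a given value of $\langle\mu,e^{\theta u}\rangle$, it is therefore minimized at a vertex. A vertex charges at most two points, and for one point (8) is an equality.

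Adding a constant to $u$ shifts both sides equally. We may thus assume that $\mu=(1-a,a)$ and $u=(0,t)$ on two points labeled $0,1$, with $0<a<1$ and $t\ge0$. Let $\mathbb E$ denote expectation over $y\sim\mu W$, and put
$$
z(y)=\frac{aW(1,y)}{(1-a)W(0,y)},\qquad\sigma_s=\frac{ze^s}{1+ze^s},\qquad h(s)=\mathbb E\sigma_s .
$$
Then $h(0)=a$, and
$$
\Gamma=\mathbb E\log\frac{1+ze^t}{1+z}=\int_0^th(s)\,ds,\qquad h'=\mathbb E[\sigma_s(1-\sigma_s)]=h(1-h)-\operatorname{Var}\sigma_s .
$$
Let $A\le B$ be the extreme values of $ze^s$, so that $B/A\le e^\Delta$. Since $\sigma_s$ lies between $\frac A{1+A}$ and $\frac B{1+B}$, we have $\operatorname{Var}\sigma_s\le(\frac B{1+B}-h)(h-\frac A{1+A})$. With $H=h/(1-h)$, this gives
$$
\frac{\operatorname{Var}\sigma_s}{h(1-h)}\le\frac{A+B-H-AB/H}{A+B+1+AB}\le\frac{(\sqrt B-\sqrt A)^2}{(\sqrt B+\sqrt A)^2}\le\tanh^2(\Delta/4).
$$
The middle step holds because $H+AB/H$ and $1+AB$ are both at least $2\sqrt{AB}$. Hence $(\log\frac h{1-h})'\ge\theta$, and so
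$$
h(s)\ge\frac{ae^{\theta s}}{1-a+ae^{\theta s}},\qquad s\ge0.
$$
Integration over $[0,t]$ yields $\Gamma\ge\theta^{-1}\log(1-a+ae^{\theta t})$. **Q.E.D.**

Suppose now that the input of $W$ changes from $\mu$ to $\nu$. The least cost of modifying $W$ so that its output stays the same is
$$
C_W(\nu,\mu)=\min\Big\{\sum_x\nu(x)\,\mathbb D(V_x\|W_x):\ V\text{ stochastic},\ \nu V=\mu W\Big\}.
$$
Lemma 2 controls this cost. A similar link between reverse hypercontractivity and entropic transport inequalities is known for diffusions [6].

**Lemma 3.** *For positive distributions $\mu$ and $\nu$,*
$$
C_W(\nu,\mu)\le\sinh^2(\Delta/4)\,\mathbb D(\nu\|\mu),\tag{9}
$$
$$
C_W(\nu,\mu)\le\min\{\Delta,\Delta^2/8\}\,\|\nu-\mu\|_{TV}.\tag{10}
$$

**Proof.** By Sinkhorn's theorem, some $\pi(x,y)=\mu(x)W(x,y)e^{u(x)+v(y)}$ has marginals $\nu$ and $\mu W$. Write $\pi(x,y)=\nu(x)V(x,y)$, so that $V$ is admissible. The second marginal condition reads $e^{-v}=((\mu e^u)W)/(\mu W)$, whence $\langle\mu W,v\rangle=-\Gamma(\mu,u)$. The chain rule, (8) and (1) now give
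$$
\mathbb D(\nu\|\mu)+\sum_x\nu(x)\mathbb D(V_x\|W_x)=\langle\nu,u\rangle-\Gamma(\mu,u)\le\frac{\langle\nu,\theta u\rangle-\log\langle\mu,e^{\theta u}\rangle}{\theta}\le\frac{\mathbb D(\nu\|\mu)}\theta .
$$
Since $1/\theta-1=\sinh^2(\Delta/4)$, this proves (9).

For (10), take a coupling $\gamma$ of $\nu$ and $\mu$ with off-diagonal mass $\|\nu-\mu\|_{TV}$. The matrix with rows $V_x=\nu(x)^{-1}\sum_{x'}\gamma(x,x')W_{x'}$ is admissible. By convexity, its cost is at most $\sum_{x\ne x'}\gamma(x,x')\mathbb D(W_{x'}\|W_x)$.

The function $f=\log(W_{x'}/W_x)$ has oscillation at most $\Delta$ and is somewhere nonpositive. Thus $\mathbb D(W_{x'}\|W_x)=\langle W_{x'},f\rangle\le\Delta$. Hoeffding's lemma gives the other bound, since $0=\log\langle W_{x'},e^{-f}\rangle\le-\langle W_{x'},f\rangle+\Delta^2/8$. **Q.E.D.**

### D. An iterative algorithm

The *update at $j$* replaces $\psi_j$ by $\mathcal D_j(\hat\varphi_j\varphi_j)$. We denote by $q_j^-$ and $q_j$ the marginals of $Q_\psi$ at time $t_j$ just before and just after it. Since $q_j=\mathcal H_j(\hat\varphi_j\varphi_j)$, the measure $Q_\psi$ has mass one after every update.

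A *sweep* performs the updates in the order $0,1,\dots,m$ (forward) or $m,\dots,1,0$ (backward). By (4), it costs $m+1$ half-bridges and at most $2m$ matrix–vector products. The next two lemmas bound the progress made during a sweep and the gap left after it.

**Lemma 4.** *If $Q_\psi$ has mass one, the update at $j$ decreases $G$ by at least $\mathbb D(q_j\|q_j^-)$.*

**Proof.** Let $\psi_j'$ be the new vector. By (3), $\ell_j(\psi_j')=F_j(q_j)+\langle q_j,\log\psi_j'\rangle$, whereas $\ell_j(\psi_j)\le F_j(q_j)+\langle q_j,\log\psi_j\rangle$. Subtract, and note that $\psi_j'/\psi_j=q_j/q_j^-$ on $S_j$. **Q.E.D.**

**Lemma 5.** *Let $\psi$ result from a forward sweep applied to any scaling. Then there are positive stochastic matrices $W_j$ with $\Delta(W_j)\le\Delta_j$ such that*
$$
G(\psi)\le\sum_{j=1}^mC_{W_j}(q_j,q_j^-).
$$
*After a backward sweep, the same holds with $(q_{j-1},q_{j-1}^-)$ in place of $(q_j,q_j^-)$.*

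**Proof.** Under $Q_\psi$ the sequence $Y$ is Markov, with final law $q_m$ and reverse-time transition matrices
$$
W_j(y,x)=\frac{\hat\varphi_{j-1}(x)\psi_{j-1}(x)K_j(x,y)}{\hat\varphi_j(y)},\qquad y\in S_j,\ x\in S_{j-1}.
$$
These satisfy $\Delta(W_j)\le\Delta_j$.

The matrix $W_j$ depends only on $\psi_0,\dots,\psi_{j-1}$. It therefore had its final value already between the updates at $j-1$ and at $j$. At that moment the marginals at $t_{j-1}$ and $t_j$ were $q_{j-1}$ and $q_j^-$. Consequently
$$
q_j^-W_j=q_{j-1}.
$$
Let $V_j$ attain $C_{W_j}(q_j,q_j^-)$, so that $q_jV_j=q_{j-1}$. Define $R$ by drawing $Y_m$ from $q_m$, running backward in time with $V_m,\dots,V_1$, and filling in the path according to $P(\cdot\,|Y)=Q_\psi(\cdot\,|Y)$.

Then $R_j=q_j$ for all $j$ simultaneously. By (3), the $j$th bracket in (6) equals $\ell_j(\psi_j)$. By the chain rule, $\mathbb D(R\|Q_\psi)=\sum_jC_{W_j}(q_j,q_j^-)$. The claim now follows from (6) and $J(Q^*)\le J(R)$.

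For a backward sweep, reverse time and use $W_j(x,y)=K_j(x,y)\psi_j(y)\varphi_j(y)/\varphi_{j-1}(x)$. **Q.E.D.**

**Theorem 1.** *Assume (A), and let $F_0,\dots,F_m$ be convex, lower semicontinuous and somewhere finite. Starting from any scaling, perform sweeps in any sequence of directions. Let $\psi^k$ be the scaling after $k\ge1$ sweeps, and put $Q^k=Q_{\psi^k}$ and $G_k=G(\psi^k)$.*

*(i) For every $k\ge1$,*
$$
G_{k+1}\le\tau^2G_k,\tag{11}
$$
$$
\mathbb D(Q^*\|Q^k)\le G_k\le\min\Big\{\tau^{2(k-1)}\sum_{j=1}^m\Delta_j,\ \ \frac1k\sum_{j=1}^m\Delta_j^2\Big\}.\tag{12}
$$

*(ii) The system (4)–(5) has a solution $\psi^*$, unique up to multiplying the $\psi_j^*$ by positive constants whose product is one. The solution of Problem 1 is $Q^*=Q_{\psi^*}$. On each $S_j$ we have $d_H(\psi_j^k,\psi_j^*)=O(\tau^k)$.*

**Proof.** (i) Let $d_j=\mathbb D(q_j\|q_j^-)$, computed during sweep $k+1$. Lemma 4 gives $\sum_jd_j\le G_k-G_{k+1}$. Since $\sinh^2(\Delta_j/4)\le\tau^2/(1-\tau^2)$, Lemma 5 and (9) give
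$$
G_{k+1}\le\frac{\tau^2}{1-\tau^2}\sum_jd_j\le\frac{\tau^2}{1-\tau^2}\,(G_k-G_{k+1}).
$$
This rearranges to (11). Put $\Sigma=\sum_j\Delta_j^2$. Lemma 5 and (10) give $G_1\le\min\{\sum_j\Delta_j,\Sigma/8\}$. Together with (7), this proves the geometric bound in (12).

For the other bound we may assume $\Sigma>0$, and we use a recursion familiar from [9]. Lemma 5, (10), and the inequalities of Pinsker and Cauchy–Schwarz yield
$$
G_{k+1}^2\le\frac\Sigma2\sum_jd_j\le\frac\Sigma2(G_k-G_{k+1}).
$$
Thus $g_k=2G_k/\Sigma$ satisfies $g_1\le1/4$ and $g_{k+1}+g_{k+1}^2\le g_k$. Since $\frac2{k+1}+\frac4{(k+1)^2}\ge\frac2k$, induction gives $g_k\le2/k$.

(ii) By (12) and Pinsker's inequality, $Q^k=Q^*+O(\tau^k)$. Hence, for $y\in\prod_jS_j$,
$$
\prod_j\psi_j^k(y_j)=\frac{Q^*(Y=y)}{P(Y=y)}+O(\tau^k),
$$
and the limit is positive. Fix $o\in\prod_jS_j$. Multiply the $\psi_j^k$ by constants with product one so that $\psi_j^k(o_j)=1$ for $j\ge1$. This changes neither $Q^k$, nor $G_k$, nor any Hilbert distance. Letting $y$ differ from $o$ in at most one coordinate shows that $\psi^k=\psi^*+O(\tau^k)$ for a scaling $\psi^*$ with $Q_{\psi^*}=Q^*$.

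Each $\ell_j$ is Lipschitz in $\log\psi_j$, so $G(\psi^*)=0$. By (7), no update can decrease the gap further. Lemma 4 then forces $q_j=q_j^-$ for every update applied to $\psi^*$, which is (5).

Conversely, let $\psi$ solve the system. Then $Q_\psi$ has mass one, and (3) and (6) give $J(Q_\psi)=\sum_j\ell_j(\psi_j)$. By (7) this is at most $J(Q^*)$, so $Q_\psi=Q^*$. This determines $\prod_j\psi_j(y_j)$, and hence $\psi$ up to constants with product one. Such constants preserve (5), because $\mathcal D_j(cr)=\mathcal D_j(r)/c$. **Q.E.D.**

Repeating an update changes nothing. For $m=1$, therefore, the usual cyclic order $0,1,0,1,\dots$ is a sequence of sweeps in alternating directions, and $c$ cycles amount to $2c-1$ sweeps. The gap then contracts by $\tau^4$ per cycle.

The second bound in (12) is useful at low temperature. Consider a Boltzmann prior at temperature $T$ on $n$ nodes, with edge lengths in $[0,l]$, that satisfies (A). Put $s=t_j-t_{j-1}$. Up to row and column scaling, the entries of $K_j$ lie in $[e^{-sl/T},n^s]$. Hence $\Delta_j\le2s(l/T+\log n)$, and the bound is polynomial in $1/T$.

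## IV. An extremal example

**Proposition 1.** *For every prior satisfying (A) with $\tau>0$, there are constraints and an initial scaling for which sweeps in alternating directions give $G_{k+1}/G_k\to\tau^2$.*

**Proof.** Choose $j$ with $\tanh(\Delta_j/4)=\tau$, and two rows and two columns of $K_j$ that attain $\Delta_j$. Constrain $Y_{j-1}$ and $Y_j$ to be uniform on these pairs of nodes. At all other times take $F_i=0$ and $\psi_i$ constant, so that the updates there only normalize.

The selected submatrix has cross-ratio $e^{\Delta_j}=\big(\frac{1+\tau}{1-\tau}\big)^2$. With suitable labels $s,s'=\pm1$, the normalized law of $(Y_{j-1},Y_j)$ under $Q_\psi$ is therefore
$$
\frac{(1+\tau ss')(1+as)(1+bs')}{4(1+\tau ab)},\qquad a,b\in(-1,1).
$$
The optimum is $a=b=0$. The update at $j-1$ sets $a=-\tau b$, and the update at $j$ sets $b=-\tau a$.

Start with a forward sweep from $b=b_0\ne0$. After $k$ sweeps, $a$ and $b$ have opposite signs, and their moduli are $\tau^k|b_0|$ and $\tau^{k+1}|b_0|$ in some order. For $R=Q^*$, every bracket in (6) equals the corresponding $\ell_i(\psi_i)$. Hence
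$$
G_k=\mathbb D(Q^*\|Q^k)=\log\frac{1+\tau ab}{\sqrt{(1-a^2)(1-b^2)}}=\frac12\log\frac{1-\tau^{2k+2}b_0^2}{1-\tau^{2k}b_0^2},
$$
which is asymptotic to $\frac12(1-\tau^2)b_0^2\tau^{2k}$. **Q.E.D.**

Positivity cannot simply be dropped from Theorem 1. Impose the same constraints on a $2\times2$ submatrix with exactly one zero. The only feasible coupling then has two zeros, so it is not of the form $Q_\psi$.

## V. Marginals known on subsets of the nodes

Suppose the marginal at $t_j$ must equal $\rho_j$ on a proper subset $\mathcal X_j$, where $\rho_j$ has mass $\alpha_j<1$. The half-bridge distributes the remaining mass proportionally to $r$, as in [19, Section III A]. Thus
$$
\mathcal D_j(r)(x)=\begin{cases}\rho_j(x)/r(x),&x\in\mathcal X_j,\\[2pt](1-\alpha_j)\big/\sum_{x'\notin\mathcal X_j}r(x'),&x\notin\mathcal X_j.\end{cases}\tag{13}
$$
For $m=1$, put $\hat\varphi(0,\cdot)=p_0\psi_0$ and $\varphi(N,\cdot)=\psi_1$, and use the free constant to make $\psi_1=1$ on the unobserved nodes. Then (4)–(5) is the system of [19, Theorem 1], together with the conditions on unobserved nodes listed in Section V of that paper. Theorem 1 contains that result and extends it, with a rate, to any number of times and to subsets that vary with time.

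The iteration in [19] differs from ours in one respect. At the final time it keeps the value $1$ on unobserved nodes throughout, in place of the constant in (13). That map does not send rays to rays. For two nodes, one of them observed at each end, and an invertible transition matrix, the full cycle sends distinct proportional vectors to non-proportional ones. The contraction claim of [19, Lemma 1] therefore needs the normalization (13). With it, $\mathcal D_j$ is order-reversing and homogeneous of degree $-1$, hence nonexpansive for $d_H$, and the Hilbert metric argument goes through for $m=1$.

## VI. Knowledge of moments

Let $\mathcal X=\{1,\dots,n\}$, and prescribe at time $t_j$ a mean $M_j\in(1,n)$. Then $\mathcal D_j(r)(x)$ is proportional to $e^{-\lambda x}$, where $\lambda$ is the unique root of
$$
\sum_x(x-M_j)\,r(x)\,e^{-\lambda x}=0.\tag{14}
$$

Here the Hilbert metric argument breaks down, because $\mathcal D_j$ can expand distances. Take $M_j=3/2$, $r=(1,1,\varepsilon,\dots,\varepsilon)$ and $r'=(1,e,\varepsilon,\dots,\varepsilon)$. As $\varepsilon\downarrow0$, the roots of (14) tend to $0$ and $1$ respectively. Hence
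$$
d_H(r,r')=1,\qquad d_H(\mathcal D_jr,\mathcal D_jr')\to n-1 .
$$
Theorem 1 is unaffected by this expansion, and it settles the question left open in [19, Appendix A].

**Corollary 1.** *Let $m=1$ and prescribe both means. The iteration that solves (14) alternately for the initial and the final multiplier converges from every starting value. After $c$ cycles, $\mathbb D(Q^*\|Q_\psi)\le\Delta_1\tau^{4(c-1)}$, and both multipliers are within $O(\tau^{2c})$ of their limits.*

**Proof.** This iteration is the cyclic scheme of Subsection III D. Apply Theorem 1 with $k=2c-1$, and note that $d_H(e^{-\lambda x},e^{-\lambda'x})=(n-1)|\lambda-\lambda'|$. **Q.E.D.**

The same entropy bound holds for any consistent list of higher moments, for moments known only within error bars, and for their combinations with observed nodes and capacities.

## VII. Conclusion

For a positive prior, the worst-case speed of the scaling iteration is the same for arbitrary convex information at many times as for two fully known marginals. The kind of information affects only the cost of a half-bridge, which we have assumed to be computed exactly. For transition matrices with zero entries, Section IV shows that further conditions on the data are needed. We have not determined the rate in that case.

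## Appendix A: Continuous state space

Let $\mathcal X$ be a Polish space. Since $P(\cdot\,|Y)$ is never modified, we identify $P$ with the law of $Y$. Assume that it has density $\prod_jK_j(y_{j-1},y_j)$ with respect to a product $\lambda_0\otimes\dots\otimes\lambda_m$ of probability measures, with each $\log K_j$ bounded. This covers, for instance, Brownian motion on a compact connected manifold. Define $\Delta_j$ by a supremum, and read (4) with $\hat\varphi_0=1$ and integrals against the $\lambda_j$.

**Proposition 2.** *Let each $F_j$ be convex, bounded below and lower semicontinuous in total variation, and let $\mathcal A_j=\{q:F_j(q)+\mathbb D(q\|\lambda_j)<\infty\}$ be nonempty. Then Problem 1 has a unique solution, and (11)–(12) hold for the iteration started from $\psi_j\equiv1$.*

**Proof.** Four points of the finite argument need attention.

*Minimizers.* By (2) with $s=1/2$ and Pinsker's inequality, a minimizing sequence in Lemma 1 is Cauchy in total variation. Its limit is a minimizer by lower semicontinuity. The rest of that proof is unchanged.

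*Integrability.* Inductively, each $\psi_j$ is a nonzero nonnegative element of $L^1(\lambda_j)$, so $\log(\hat\varphi_j\varphi_j)$ is bounded. Let $r=\hat\varphi_j\varphi_j\lambda_j$, $q=\mathcal H_j(r)$ and $q'\in\mathcal A_j$. Then $\mathbb D(q'\|r)$ is finite, and so is $\mathbb D(q'\|q)$ by Lemma 1. Hence $\log(dq/dr)\in L^1(q')$. Define $\ell_j$ as an infimum over $\mathcal A_j$. Then (3) holds, and (6) holds whenever $R_j\in\mathcal A_j$ for all $j$. This includes $Q^*$ and the law $R$ built in Lemma 5.

*Lemma 2.* The kernels in Lemma 5 have the form $w(x,y)\eta(dy)$, with $\eta$ a probability measure and $\log w$ bounded. If $u$ takes finitely many values, average the rows over its level sets with respect to $\mu$. This does not increase $\Delta$, and the given proof applies, with $A$ and $B$ an infimum and a supremum. If $e^u$ is any nonzero nonnegative element of $L^1(\mu)$, approximate it in $L^1(\mu)$ by positive simple functions. The ratio inside the logarithm in $\Gamma$ converges uniformly to a function bounded away from zero, and $\langle\mu,e^{\theta u}\rangle$ converges. So (8) persists.

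*Lemma 3.* Define $C_W$ as an infimum, which suffices for Lemma 5. For (9) we may assume $\mathbb D(\nu\|\mu)<\infty$. The Schrödinger system for two probability marginals and a bounded log-kernel has bounded potentials [8]. So there are bounded $u_0,v$ such that $e^{u_0(x)+v(y)}\nu(dx)W(x,dy)$ has marginals $\nu$ and $\mu W$. The proof of (9) applies with $u=u_0+\log(d\nu/d\mu)$. The proof of (10) is unchanged.

Lemmas 4 and 5 and Theorem 1(i) now follow as before. **Q.E.D.**
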